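# Pure Differential Privacy Costs $d^{3/2}/\epsilon$ in Online Convex Programming, in Every Geometry

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the additional regret that $\epsilon$-differential privacy forces on an online learner whose decision set is an arbitrary convex body in $\mathbb R^d$. The costs are convex, Lipschitz in the norm defined by the body, and fixed in advance. If $\mathcal R^*(T)$ is the minimax regret without privacy, then for every body and every horizon $T\ge d^2/\epsilon$ the private minimax regret is
$$\tilde\Theta\big(\mathcal R^*(T)+d^{3/2}/\epsilon\big).$$
Up to logarithms, the price of privacy is therefore additive and depends on neither the horizon nor the shape of the set. It exceeds the price of offline private optimization by a factor of $\sqrt d$.

The same algorithm handles all convex costs with values in $[0,1]$, with no Lipschitz assumption. Its regret is then $\tilde O(\sqrt{dT}+d^{3/2}/\epsilon)$, and neither term can be improved. The best previous bound with an additive price was $\tilde O(d^2\sqrt T+d^5/\epsilon)$, for Euclidean geometry.

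## 1 Introduction

A service that updates its model after each customer exposes that customer in every later decision. Consider a system that divides a budget among $d$ options and then learns how well the division served the current user. Someone who watches the later divisions may be able to infer what that user wanted. The decision set here is a simplex. In other applications it is a box, a polytope of flows, or a set of matrices. Without privacy, the shape of this set governs how fast one can learn.

Jain, Kothari and Thakurta [17] formalized the problem by combining online convex programming (OCP) with differential privacy. They obtained sublinear regret. They asked whether their bounds could be improved, and whether the dependence on the dimension could be made polylogarithmic. For general convex costs, the optimal regret has remained unknown even on the Euclidean ball.

In this paper, we find the price of pure differential privacy for all decision sets at once. One cannot obtain it by approximating the set with an ellipsoid, since that loses a polynomial factor in $d$. Our algorithm instead rests on three ideas.

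First, it works in coordinates where a public log-concave distribution on the decision set is isotropic. In these coordinates the set of possible gradients has polylogarithmic Gaussian width. We show that nearly Gaussian noise of that size already gives pure privacy.

Second, noise hurts only where the costs are curved. The algorithm privately records the curvature it meets and shrinks its noise in those directions. A determinant argument bounds the total damage independently of the horizon. The recorded curvature also slows learning, but only against comparators that have themselves paid for it.

Third, the algorithm moves faster than the distribution it follows. The resulting gain pays for the fresh noise needed whenever the coordinates are recomputed.

For the lower bound, we force the learner to evaluate a hidden random linear map in $\tilde\Omega(d)$ independent directions. This reveals more than privacy allows.

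### 1.1 Related Work

Thakurta and Smith [25] used the tree mechanism of [14, 12] to obtain regret $\tilde O(\sqrt{dT}/\epsilon)$ under pure privacy for Euclidean Lipschitz costs. Agarwal and Singh [1] showed that the price of privacy is additive for linear costs. Under approximate privacy, the Euclidean bounds in the literature include $\tilde O(d^{1/4}\sqrt{T/\epsilon})$ [18] and $\tilde O(\sqrt T+\sqrt d\,T^{1/3}/\epsilon^{2/3})$ [5], which builds on [2, 4].

The closest work is by Asi, Feldman, Kale, Koren, Singhal and Talwar [3]. They run a private experts algorithm on a net and obtain $\tilde O(d^2\sqrt T+d^5/\epsilon)$ under pure privacy. They leave the optimal rate open. The idea that gains over a baseline can pay for private updates appears in their work. The known lower bound for costs fixed in advance is $\Omega(\sqrt T+\min\{T,d/\epsilon\})$, with the second term inherited from the offline problem [7].

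We also borrow several techniques:

- Hessians of Gaussian-smoothed costs, and restarts once every comparator has fallen behind, come from bandit convex optimization [11, 24, 19, 15].
- Using a Gibbs covariance as a local metric comes from the entropic barrier [10].
- Lemma 2 adapts the construction of a regularizer from the value of the game [23].
- Lemma 1 is a relative of the $K$-norm mechanism [16] and of the extension argument in [27].
- The lower bound combines a packing argument [16] with the standard proof of V. Milman's quotient-of-subspace theorem (see [6]).

### 1.2 Our Contributions

1. We give an $\epsilon$-differentially private algorithm for every convex body (Theorems 1 and 2). Its regret is $\tilde O(\mathcal R^*(T)+d^{3/2}/\epsilon)$ for Lipschitz costs and $\tilde O(\sqrt{dT}+d^{3/2}/\epsilon)$ for bounded costs. Both bounds hold for all $T$.
2. We prove a lower bound of $\tilde\Omega(\min\{T,\sqrt{dT/\epsilon},d^{3/2}/\epsilon\})$, also for every convex body (Theorem 3).
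3. Together these determine the private minimax regret in every geometry for $T\ge d^2/\epsilon$ (Corollary 1).

## 2 Preliminaries

### 2.1 Online Convex Programming

Let $\mathcal C\subset\mathbb R^d$ be a convex body, that is, a compact convex set with nonempty interior. A sequence $F=\langle f_1,\dots,f_T\rangle$ of convex costs is fixed in advance. In round $t$ the algorithm outputs $x_t\in\mathcal C$ and then receives $f_t$.

**Definition 1 (Regret).** The regret on $F$ is $\ \mathbb E\sum_t f_t(x_t)-\inf_{x\in\mathcal C}\sum_t f_t(x)$.

A cost is *bounded* if it maps $\mathcal C$ into $[0,1]$. It is *Lipschitz* if it is bounded and 1-Lipschitz for the norm $\|\cdot\|$ with unit ball $\mathcal C-\mathcal C$. When $\mathcal C$ is the unit ball of a norm, this is the usual Lipschitz class, up to scaling and additive constants. We write $\mathcal R^*(T)$ for the minimax regret over Lipschitz costs.

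### 2.2 Differential Privacy

**Definition 2 ([13, 17]).** An algorithm $\mathcal A$ is $(\epsilon,\delta)$-differentially private if
$$\Pr[\mathcal A(F)\in\mathcal S]\le e^\epsilon\Pr[\mathcal A(F')\in\mathcal S]+\delta$$
for every event $\mathcal S\subset\mathcal C^T$ and all $F,F'$ that differ in one cost. It is $\epsilon$-differentially private if this holds with $\delta=0$.

Throughout, $0<\epsilon\le1$. We write $\mathcal R^*_\epsilon(T)$ for the minimax regret of $\epsilon$-differentially private algorithms over Lipschitz costs.

### 2.3 Notation and Known Facts

We write $|\cdot|$ for the Euclidean norm, $B$ for its unit ball, and $Z$ for a standard Gaussian vector. A convex body $\mathcal K$ with $0$ in its interior has gauge $\|\cdot\|_{\mathcal K}$, polar $\mathcal K^\circ$, support function $h_{\mathcal K}$, and *width* $w(\mathcal K)=\mathbb E\,h_{\mathcal K}(Z)$. Operator and nuclear norms are $\|\cdot\|_{\rm op}$ and $\|\cdot\|_*$. For $x\in\mathbb R^d$, put $\hat x=(x,1)$. The letter $C$ denotes absolute constants. Tildes hide fixed powers of $\log(2dT)$.

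We use the following published results.

**(F1)** [20, 6]. A log-concave real variable $X$ with mean 0 and variance 1 has density at most 1 and satisfies $\Pr[X\ge0]\ge1/e$. Also $\mathbb Ee^{\lambda X}\le e^{C\lambda^2}$ for $|\lambda|\le1/4$. Under any log-concave law, a nonnegative quadratic polynomial $q$ satisfies $\mathbb Eq^2\le C(\mathbb Eq)^2$.

**(F2)** [9, 6]. If $h(\frac{x+y}2)\ge\sqrt{f(x)g(y)}$ for all $x,y$, then $\int h\ge(\int f\int g)^{1/2}$ (Prékopa–Leindler). Marginals of log-concave functions are log-concave. If $V(x)-\frac12x^\top Ax$ is convex with $A\succ0$, then the law proportional to $e^{-V}$ on a convex set has covariance at most $A^{-1}$.

**(F3)** [26]. For compact convex $S$, $\ \mathbb E\exp\sup_{y\in S}\{\langle Z,y\rangle-|y|^2/2\}\le e^{w(S)}$.

**(F4)** (Bizeul and Klartag [8]). There is an absolute constant $a\ge1$ such that $\mathbb E\|Z\|_{\mathcal K}\le C\log^a(2d)$ whenever $\mathcal K\subset\mathbb R^d$ contains the support of a log-concave law with mean 0 and identity covariance. If this law is the uniform law on $\mathcal K$, then also $w(\mathcal K)\le Cd\log^2(2d)$ (E. Milman [21]).

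**(F5)** [22]. A symmetric convex body $\mathcal K\subset\mathbb R^n$ has a central section of dimension $\lceil n/2\rceil$ and Euclidean radius at most $Cw(\mathcal K)/\sqrt n$.

## 3 Differentially Private OCP on an Arbitrary Convex Body

We treat both classes of costs together. Put $R_0=\sqrt{dT}$ for bounded costs and $R_0=\mathcal R^*(T)$ for Lipschitz costs. We may assume $T\ge\max\{20,d^{3/2}/\epsilon\}$, since otherwise a constant output achieves the claimed regret. By John's theorem we may also assume $B/d\subset\mathcal C\subset B$. Let $\mathcal C'=(1-1/T)\mathcal C$.

Set $\ell=\lceil C_0\log^a(2T)\rceil$, with $C_0$ a sufficiently large absolute constant, and
$$\frac1\eta=\frac{4\ell^6\sqrt d}{\epsilon}+\frac{R_0}{d},\qquad \theta=\frac\ell\eta,\qquad \kappa=\ell^{10}\theta d,$$
$$\sigma=\frac{4\ell^3}\epsilon,\qquad \sigma'=\frac1{\ell\sqrt d},\qquad s=\eta\sigma\le\frac1{\ell^3\sqrt d}.$$

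We first construct the noise and the regularizer.

**Lemma 1 (Nearly Gaussian pure noise).** Let $S$ be a symmetric convex body, and let $\tau\ge\ell^2w(S)/\epsilon$. There is a density $p$ with $p(z)\le e^{\epsilon/\ell}p(z+g)$ for all $z$ and all $g\in S$, at total variation distance at most $Ce^{-\ell}$ from $\mathcal N(0,\tau^2I)$.

*Proof.* By scaling, take $\tau=1$. Let $S'=(\ell/\epsilon)S$, so that $w(S')\le1/\ell$. With $\gamma$ the standard Gaussian density, define
$$\tilde p(z)=\sup_y\gamma(z-y)\,e^{-\|y\|_{S'}}.$$
Then $\tilde p\ge\gamma$, and the triangle inequality gives the required ratio bound. It suffices to show that
$$\int\tilde p=\mathbb E\exp\sup_y\big\{\langle Z,y\rangle-|y|^2/2-\|y\|_{S'}\big\}\le1+Ce^{-\ell}.$$
By (F3), the shells $k\le\|y\|_{S'}\le k+1$ with $k\ge\ell$ contribute at most $\sum_{k\ge\ell}e^{-k+(k+1)/\ell}\le Ce^{-\ell}$.

For the rest, let $W=\ell\,h_{S'}(Z)$. The supremum over $\|y\|_{S'}\le\ell$ is zero if $W\le\ell$, and is always at most $W$. Since $\ell S'$ is symmetric with width at most 1, its radius is at most 2. Thus $W$ is a 2-Lipschitz function of $Z$ with mean at most 1. Gaussian concentration gives $\mathbb E[e^W\mathbf 1_{W>\ell}]\le e^{-\ell}\mathbb Ee^{2W}\le Ce^{-\ell}$. ∎

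For bounded costs our regularizer is $\psi=0$. For Lipschitz costs it is given by the next lemma, in which $\mathcal G=(\mathcal C-\mathcal C)^\circ$.

**Lemma 2 (Regularizer).** Let $R_0=\mathcal R^*(T)$. There is a convex $\psi:\mathcal C\to[0,R_0]$ with the following property. If $X$ has density proportional to $e^{-V}$ on $\mathcal C'$ and $V-\psi/\theta$ is convex, then $\operatorname{Var}\langle g,X\rangle\le4\theta R_0/T$ for all $g\in\mathcal G$.

*Proof.* Let $\beta=R_0/T\le1$ and
$$\Gamma(y)=\sup\ \mathbb E\Big[h_{\mathcal C}\Big(y+\sum_{i\le n}\varsigma_ig_i\Big)-\beta n\Big].$$
Here the $\varsigma_i$ are independent random signs. The supremum is over bounded stopping times $n\ge0$ and over $g_i\in\mathcal G$ depending on the earlier signs.

The linear costs $-\varsigma_i\langle g_i,x\rangle$, shifted into $[0,1]$, give every algorithm expected regret $\mathbb Eh_{\mathcal C}(\sum_{i\le T}\varsigma_ig_i)$. This is therefore at most $R_0$. Cutting a stopped sum into stretches of length $T$ gives $\mathbb Eh_{\mathcal C}(\sum_{i\le n}\varsigma_ig_i)\le R_0\mathbb E\lceil n/T\rceil$. Hence $h_{\mathcal C}\le\Gamma\le h_{\mathcal C}+R_0$. Prepending one step shows that $\Gamma(y+g)+\Gamma(y-g)\le2\Gamma(y)+2\beta$.

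Define $\psi(x)=R_0+\sup_y\{\langle y,x\rangle-\Gamma(y)\}$, which lies in $[0,R_0]$ on $\mathcal C$. Testing $\psi(x)$ at $y+g$ and $\psi(x')$ at $y-g$ gives
$$\tfrac12\psi(x)+\tfrac12\psi(x')\ge\psi\big(\tfrac{x+x'}2\big)+\tfrac12\langle g,x-x'\rangle-\beta.$$
Prékopa–Leindler now yields $\mathbb Ee^{\langle g,X\rangle/\theta}\,\mathbb Ee^{-\langle g,X\rangle/\theta}\le e^{2\beta/\theta}\le1+4\beta/\theta$. With $X'$ an independent copy of $X$, the left side equals $\mathbb E\cosh(\langle g,X-X'\rangle/\theta)\ge1+\operatorname{Var}\langle g,X\rangle/\theta^2$. ∎

**State.** The algorithm maintains an affine function $L$ and a positive definite $(d+1)\times(d+1)$ matrix $Q$. They define
$$q(x)=\hat x^\top Q\hat x,\qquad V=\frac{L+\psi}\theta+d\,q,\qquad \mu\propto e^{-V}\ \text{on }\mathcal C'.$$
Time is divided into *epochs*, and epochs into *blocks*. In each block, $m$ and $P^2$ are the mean and covariance of $\mu$ at the start of the block, with $P\succ0$. We use coordinates $x=m+Pv$ and write $\mathcal K=P^{-1}(\mathcal C-m)$. By (F1) and (F4),
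$$B/3\subset\mathcal K,\qquad w(\mathcal K^\circ)=\mathbb E\|Z\|_{\mathcal K}\le\ell.\tag{1}$$

**What is computed from a cost.** Extend $f_t$ to $\mathbb R^d$ by
$$\tilde f_t(x)=\inf_{y\in\mathcal C}\{f_t(y)+2\|x-y\|_{\mathcal C-m}\}.$$
For Lipschitz costs, use $\|x-y\|$ in place of $2\|x-y\|_{\mathcal C-m}$. Put $\phi_t(v)=\tilde f_t(m+Pv)$ and $\bar\phi_t(v)=\mathbb E\phi_t(v+sZ)$. At the played point $x_t=m+Pv_t$, define
$$g_t=\nabla\bar\phi_t(v_t),\qquad H_t=\nabla^2\bar\phi_t(v_t),\qquad j_t=s^2\operatorname{tr}H_t.$$
The number $j_t$ measures the damage done by noise of scale $s$.

To record this curvature, let $A_t$ be the $d\times(d+1)$ matrix with $A_t\hat x=sH_tP^{-1}(x-x_t)$, and put
$$N_t=\big(Q^{-1/2}A_t^\top A_tQ^{-1/2}\big)^{1/2},\qquad M_t=\frac{d\,j_t}{\kappa\operatorname{tr}N_t}\,Q^{1/2}N_tQ^{1/2}.$$
If $j_t=0$, set $M_t=0$.

**Noise.** *Vector noise* is drawn from Lemma 1 with $\tau=\sigma$ and $S=2(\mathcal K^\circ-\mathcal K^\circ)$. *Matrix noise* is drawn from Lemma 1 with $\tau=\sigma'$ and $S$ the nuclear-norm ball of radius $4ds\ell/\kappa$. Every draw is fresh.

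> **Algorithm 1: Private Affine-Invariant Descent (PAID)**
>
> 1. **New epoch.** Set $L=0$ and $Q=I$.
> 2. **New block.** Compute $m$ and $P$. Number the rounds of the block $i=1,2,\dots$, and set $v_1=\hat G_0=0$.
> 3. **Play.** Output $m+Pv_i$, receive the cost, and compute $g_i$ and $M_i$.
> 4. **Tree update.** Let $b(i)$ be the largest power of 2 dividing $i$. With vector noise $Z_i$, set
> $$\hat G_i=\hat G_{i-b(i)}+\big(g_{i-b(i)+1}+\dots+g_i+Z_i\big),\qquad v_{i+1}=-\eta\hat G_i.$$
> 5. **Curvature update.** Run Algorithm 2 on every dyadic interval of the epoch's rounds that ends now, shortest first.
> 6. **End of block.** If $|v_{i+1}|<1/6$, $Q$ is unchanged, and rounds remain, continue at step 3. Otherwise let $\tilde G$ be the block's gradient sum plus vector noise, and add $\langle\tilde G,P^{-1}(x-m)\rangle$ to $L(x)$.
> 7. **Restart test.** For the updated state, go to step 1 if $\mathbb E_\mu q\ge\ell^{14}$ or $\operatorname{tr}Q>T^{12}$. Otherwise go to step 2.

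> **Algorithm 2: Curvature update for an interval $\mathcal I$**
>
> 1. Let $X=Q^{-1/2}(\sum_{t\in\mathcal I}M_t)Q^{-1/2}$. Release $X+W$ and $X+W'$, where $W,W'$ are matrix noise.
> 2. Take the eigenvalues of the symmetric part of $X+W$ that are at least 1. Place them in a diagonal matrix $\Lambda$, and their orthonormal eigenvectors in the columns of $O$.
> 3. With $Y=(X+W')O$, replace $Q$ by $Q^{1/2}(I+Y\Lambda^{-1}Y^\top)Q^{1/2}$.

Within an epoch, $Q$ only increases. The next lemma collects the properties of a single round.

**Lemma 3 (One round).** For $u\in\mathcal C$ let $v_u=P^{-1}(u-m)$, and define
$$D_t=\phi_t(v_u)-\bar\phi_t(v_t)-\langle g_t,v_u-v_t\rangle+j_t.$$

(a) $g_t\in2\mathcal K^\circ$, $\ |g_t|\le6$, $\ 0\preceq\eta H_t\preceq I$, and $j_t\le2s\ell$.

(b) $\operatorname{tr}(Q^{-1}M_t)=dj_t/\kappa$, and $y^\top M_ty\le\sqrt{y^\top Qy}\;|A_ty|/\kappa$ for all $y$.

(c) $D_t\ge0$, and $f_t(x_t)-f_t(u)\le\langle g_t,v_t-v_u\rangle+j_t-D_t$.

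(d) $|A_t\hat u|\le\ell(D_t+j_t+1/T)$, and $\|A_t\|_{\rm op}\le4dT$.

*Proof.* (a) The function $\phi_t$ is convex, and its subgradients lie in $2\mathcal K^\circ\subset6B$. Gaussian integration by parts gives
$$sH_t=\mathbb E\big[Z\,\nabla\phi_t(v_t+sZ)^\top\big].\tag{2}$$
Hence $\eta\|H_t\|_{\rm op}\le6/\sigma\le1$, and $j_t\le2s\,\mathbb E\|Z\|_{\mathcal K}\le2s\ell$.

(b) The trace identity holds by definition. Let $Q_{11}$ be the upper left $d\times d$ block of $Q$. By (F2), $P^2\preceq(2dQ_{11})^{-1}$. Since $Q^{-1}\succeq\operatorname{diag}(Q_{11}^{-1},0)$,
$$A_tQ^{-1}A_t^\top\succeq s^2H_tP^{-1}Q_{11}^{-1}P^{-1}H_t\succeq2ds^2H_t^2.$$
Thus $\operatorname{tr}N_t\ge\sqrt d\,s\operatorname{tr}H_t\ge dj_t$. With $z=Q^{1/2}y$, we get $\kappa\,y^\top M_ty\le z^\top N_tz\le|z||N_tz|=|z||A_ty|$.

(c) The tangent gap
$$\Delta(v)=\phi_t(v)-\phi_t(v_t+sZ)-\langle\nabla\phi_t(v_t+sZ),v-v_t-sZ\rangle$$
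is nonnegative. By (2), $\mathbb E\Delta(v_u)=D_t$ and $\mathbb E\Delta(v_t)\le j_t$.

Since $|v_t|<1/6$, we have $v_t\in\mathcal K/2$, so $x_t+(\mathcal C-m)/2\subset\mathcal C$. As $f_t$ has range in $[0,1]$, its subgradients at $x_t$ lie in $2(\mathcal C-m)^\circ$. Therefore $\tilde f_t(x_t)=f_t(x_t)$, which also holds for the Lipschitz extension. The claim follows from $f_t(x_t)\le\bar\phi_t(v_t)$ and $f_t(u)\ge\phi_t(v_u)$.

(d) Since $m\in\mathcal C'$, we have $\mathcal C-m\supset B/(dT)$, so $|\nabla\tilde f_t|\le2dT$. With (2), this gives $\|A_t\|_{\rm op}\le4dT$ and $A_t\hat u=\mathbb E[Z\zeta]$, where
$$\zeta=\langle\nabla\phi_t(v_t+sZ),v_u-v_t\rangle,\qquad|\zeta|\le4dT.$$
The variable $\zeta$ equals $\Delta(v_t)-\Delta(v_u)$ plus a constant. Fix a unit vector $e$ and split $\mathbb E[\langle e,Z\rangle\zeta]$ according to whether $|\langle e,Z\rangle|\le\ell$. In the first part the constant cancels by symmetry, leaving at most $\ell(D_t+j_t)$. The second part is at most $4dTe^{-\ell^2/2}\le\ell/T$. ∎

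### 3.1 Privacy Analysis for PAID

**Theorem 1 (PAID Privacy).** PAID is $\epsilon$-differentially private.

*Proof.* We first check that Lemma 1 applies. For vectors, $w(S)\le4\ell$ by (1), so $\sigma$ is large enough. For matrices, $w(S)\le2\sqrt{d+1}\cdot4ds\ell/\kappa$. Since $\kappa\ge4\ell^{17}d^{3/2}/\epsilon$,
$$\ell^2w(S)/\epsilon\le12d/(\kappa\epsilon)\le\sigma'.$$

Fix a transcript of all noisy releases. It determines the epochs, the blocks, every value of $m,P,Q$, and all outputs. Given the transcript, changing $f_t$ changes only $g_t$ and $M_t$.

By Lemma 3(a), the change in $g_t$ lies in $2(\mathcal K^\circ-\mathcal K^\circ)$. By Lemma 3(a,b), $\|Q^{-1/2}M_tQ^{-1/2}\|_*\le2ds\ell/\kappa$, and this remains true as $Q$ increases. So the conditional density of each affected release changes by a factor of at most $e^{\epsilon/\ell}$.

Round $t$ enters at most $3(\log_2T+1)+1\le\ell$ releases. The density of the transcript therefore changes by a factor of at most $e^\epsilon$. ∎

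### 3.2 Utility (Regret) Analysis for PAID

For the analysis, replace vector noise by $\mathcal N(0,\sigma^2I)$ conditioned on having norm at most $\sigma\ell\sqrt d$. Replace matrix noise by a matrix of independent $\mathcal N(0,\sigma'^2)$ entries, conditioned on having operator norm at most $0.1$.

By Lemma 1 and Gaussian concentration, each replacement costs $Ce^{-\ell}$ in total variation. There are at most $6T$ releases, so the regret changes by at most 1. We work with this modified process from now on.

Fix $x^*\in\mathcal C$. Let
$$\mathcal U=(1-T^{-10})(1-1/T)\,x^*+T^{-10}\mathcal C'\ \subset\ \mathcal C',$$
and let $u$ be the centroid of $\mathcal U$. Then $f_t(u)\le f_t(x^*)+2/T$. We take $D_t$ with respect to this $u$. Statements about an epoch or a block are conditional on everything before it begins.

We begin with the curvature. The next lemma shows that the total damage from noise is bounded, and that $q(u)$ grows only as fast as $u$ pays.

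**Lemma 4 (Curvature).** Consider an epoch, and let $J=\sum j_t$ and $D=\sum D_t$ over its rounds.

(a) $Q$ changes at most $d\ell$ times, and always $\operatorname{tr}Q\le T^{20}$.

(b) $J\le\ell^2\kappa$.

(c) At the end of the epoch, $\mathbb E\sqrt{q(u)}\le3+(2\ell^2/\kappa)\,\mathbb E[D+J+1]$.

(d) The epoch ends with $\operatorname{tr}Q>T^{12}$ with probability at most $1/T$.

*Proof.* Consider one call of Algorithm 2, and let $k$ be the number of columns of $O$. We have $Y=O\Lambda+E$ with $\|E\|_{\rm op}\le0.2$. Hence $O\Lambda O^\top\preceq2Y\Lambda^{-1}Y^\top+0.08I$, and
$$X\preceq O\Lambda O^\top+1.1I\preceq2(I+Y\Lambda^{-1}Y^\top).$$
So after the call, and for the rest of the epoch,
$$\textstyle\sum_{t\in\mathcal I}M_t\preceq2Q.\tag{3}$$

(a) At the start of each call, $X\preceq4I$. For a single round this follows from Lemma 3, and otherwise from (3) for the two halves of $\mathcal I$. Thus $Y\Lambda^{-1}Y^\top\preceq2O\Lambda O^\top+0.08I\preceq9I$, so a call multiplies $Q$ by at most 10. Each round starts with $\operatorname{tr}Q\le T^{12}$ and makes at most $\log_2T+1$ calls. This gives $\operatorname{tr}Q\le T^{20}$.

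The $k$ singular values of $Y\Lambda^{-1/2}$ are at least $0.8$, so a call multiplies $\det Q$ by at least $1.64^k$. The sum of $k$ over the epoch is therefore at most $Cd\log T\le d\ell$.

(b) Let $S_t=I+\sum_{r\le t}M_r$, summing within the epoch. A dyadic decomposition and (3) give $S_{t-1}\preceq\ell Q$ at the start of round $t$. By Lemma 3(b),
$$\log\det S_t-\log\det S_{t-1}\ge\log\Big(1+\frac{dj_t}{\ell\kappa}\Big)\ge\frac{dj_t}{2\ell\kappa}.$$
At the end, $\log\det S_t\le(d+1)\log(\ell T^{20})\le d\ell/2$. Summing proves (b).

(c) Fix $y\in\mathbb R^{d+1}$. Let $U$ and $U_+$ be the values of $\sqrt{y^\top Qy}$ before and after a call, and let $\alpha=\kappa^{-1}\sum_{t\in\mathcal I}|A_ty|$. Since $Q$ increases, Lemma 3(b) gives $\sum_{t\in\mathcal I}y^\top M_ty\le U\alpha$.

From $O^\top XO\preceq1.1\Lambda$ we get $XO\Lambda^{-1}O^\top X\preceq1.1X$. Averaging over $W'$ alone,
$$\mathbb E[Y\Lambda^{-1}Y^\top]\preceq2X+2\sigma'^2kI.$$
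Therefore $\mathbb EU_+^2\le(1+2\sigma'^2k)U^2+2U\alpha$, and $\mathbb EU_+\le(1+\sigma'^2k)U+\alpha$.

It follows that $Ue^{-\sigma'^2\sum k}-\sum\alpha$ is a supermartingale, where the sums run over the calls so far. By (a), $\sigma'^2\sum k\le1/\ell$. Each round lies in at most $\ell$ intervals. So at the end of the epoch,
$$\mathbb E\sqrt{y^\top Qy}\le2|y|+\frac{2\ell}\kappa\,\mathbb E\sum_t|A_ty|.\tag{4}$$
Take $y=\hat u$ and apply Lemma 3(d).

(d) Apply (4) to the $d+1$ coordinate vectors. Since $d\le T$, this gives $\mathbb E\sqrt{\operatorname{tr}Q}\le(d+1)(2+4dT^2)\le T^5$. Markov's inequality finishes the proof. ∎

We turn to a single block. Here the gradients and the stopping time both depend on the tree noise. We control this dependence by integration by parts, using the fact that gradient steps are non-expansive. Say that a block of length $n$ *exits* if $|v_{n+1}|\ge1/6$.

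**Lemma 5 (One block).** We have $|\tilde G|\le1/\eta$ and
$$\mathbb E\sum_{t\le n}\langle g_t,v_t\rangle\le\mathbb E\sum_{t\le n}\Big(\frac\eta2|g_t|^2+\ell j_t\Big)+\frac4{\eta\ell}-\frac{\Pr[\text{exit}]}{128\eta}.$$

*Proof.* Let $G_i=g_1+\dots+g_i$ and $\xi_i=\eta Z_i$. Then $|\xi_i|\le r:=s\ell\sqrt d\le\ell^{-2}$, so $|v_{i+1}+\eta G_i|\le1/\ell$. It follows that $|\eta G_i|\le1/6+1/\ell+6\eta\le1/4$ for all $i\le n$. This bounds $\tilde G$. On exit, $|\eta G_n|\ge1/8$.

The noise $\xi_i$ appears in $v_t$ exactly for $t\in I_i=(i,i+b(i)]$. Expanding $|G_n|^2$ gives
$$\sum_{t\le n}\langle g_t,v_t\rangle=\frac\eta2\sum_{t\le n}|g_t|^2-\frac\eta2|G_n|^2+\sum_{i\le n}\nu_i,\qquad\nu_i=-\sum_{t\in I_i,\ t\le n}\langle g_t,\xi_i\rangle.\tag{5}$$

Fix $i$ and all noise other than $\xi_i$. This determines whether $n\ge i$, so suppose that it is. Continue the recursion of steps 3 and 4 through all of $I_i$ with the same $m$ and $P$, even if the block ends earlier. Use zero costs after round $T$. Let $\omega(\xi_i)=\eta\sum_{t\in I_i}g_t$ in this continuation.

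The costs are fixed in advance, so we may differentiate the recursion. For $t\in I_i$ we get $\partial v_t/\partial\xi_i=-\Pi_t$, where $\Pi_{i+1}=I$ and $\Pi_{t+1}=(I-\eta H_t)\Pi_t$. By Lemma 3(a), $\|\Pi_t\|_{\rm op}\le1$. The Jacobian of $\omega$ is
$$-\eta\sum_{t\in I_i}H_t\Pi_t=\Pi_{i+b(i)+1}-I.$$
Its nuclear norm is at most $\min\{\eta\sum_{t\in I_i}\operatorname{tr}H_t,\ 2d\}$. Let $\bar\omega$ be the projection of $\omega$ onto $B$. Since projection is 1-Lipschitz, $|\operatorname{div}\bar\omega|$ obeys the same bound.

Let $p$ be the density of $\xi_i$, and $p_r$ its value on the sphere of radius $r$. The function $s^2(p-p_r)$ vanishes on that sphere and has gradient $-\xi p$ inside it. Integration by parts gives $|\mathbb E\langle\bar\omega,\xi_i\rangle|\le s^2\mathbb E|\operatorname{div}\bar\omega|$. Hence
$$\mathbb E\big[-\langle\bar\omega,\xi_i\rangle/\eta\big]\le\mathbb E\min\Big\{\sum_{t\in I_i}j_t,\ \frac{2ds^2}\eta\Big\}.$$

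If $n\ge i+b(i)$, then $|\omega|\le1/2$ and $\nu_i=-\langle\bar\omega,\xi_i\rangle/\eta$. Otherwise these two quantities differ by at most $2r/\eta$. Use the first term of the minimum in the former case and the second term in the latter:
$$\mathbb E[\nu_i\mathbf 1_{n\ge i}]\le\mathbb E\Big[\mathbf 1_{n\ge i+b(i)}\sum_{t\in I_i}j_t\Big]+\frac{2r+2ds^2}\eta\Pr[i\le n<i+b(i)].$$
Each $t$ lies in at most $\ell$ of the intervals $I_i$, and at most $\ell$ indices satisfy $i\le n<i+b(i)$. Thus $\mathbb E\sum_{i\le n}\nu_i\le\ell\,\mathbb E\sum_{t\le n}j_t+4/(\eta\ell)$. Substitute this into (5). ∎

Next we combine the blocks of an epoch. Call an epoch *complete* if it ends with $\mathbb E_\mu q\ge\ell^{14}$.

**Lemma 6 (One epoch).** Summing over the rounds of an epoch,
$$\mathbb E\sum_t\Big(f_t(x_t)-f_t(u)-\frac\eta2|g_t|^2\Big)\le\ell^{14}\theta d\,\Pr[\text{the epoch is not complete}].$$

*Proof.* Define the potential
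$$\Phi(L,q)=-\theta\log\mathop{\mathbb E}_{x\sim\operatorname{Unif}(\mathcal C')}\exp\Big(-\frac{L(x)+\psi(x)}\theta-d\,q(x)\Big).$$
It starts nonnegative and is increasing in $q$. Write $\rho(L,q)=(\mathbb E_\mu q)^{1/2}$ for the corresponding law $\mu$.

*Lower bound on the potential.* At the end of a block, think of $L$ as updated before $q$. The update of $L$ reweights $\mu$ by $e^{-\chi}$, where $\chi=\langle\tilde G,P^{-1}(x-m)\rangle/\theta$. Under $\mu$, this variable is centered and log-concave, with standard deviation $|\tilde G|/\theta\le1/\ell$. By (F1), the potential drops by at most $C\theta/\ell^2=C/(\eta\ell)$. By Cauchy–Schwarz and (F1), $\rho$ grows by at most a constant factor.

Let $L$ now denote the final affine function of the epoch. The last block started with $\rho<\ell^7$, so $\rho\le C\ell^7$ after its update of $L$. By continuity, we can choose $q'$ on the segment between that block's initial and final quadratics so that $\rho:=\rho(L,q')$ satisfies
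$$\rho\le C\ell^7,\qquad\text{and }\ \rho\ge\ell^7\text{ if the epoch is complete}.$$
If the epoch has $n_B$ blocks, then $\Phi(L,q')\ge-Cn_B/(\eta\ell)$.

*Upper bound on the potential.* The function $q'(x)/\lambda$ is jointly convex in $x$ and $\lambda>0$. By (F2), $\lambda\mapsto\Phi(L,q'/\lambda)$ is convex. Its derivative at 1 is $-\theta d\rho^2$, so
$$\Phi(L,q')\le\Phi(L,q'/\lambda)+\theta d\rho^2(\lambda-1).$$
Let $U\ge1$ be the final value of $\sqrt{q(u)}$. By Lemma 4(a), the average of $q'$ over $\mathcal U$ is at most $U^2+T^{-20}\operatorname{tr}Q\le2U^2$. Restrict the integral defining $\Phi(L,q'/\lambda)$ to $\mathcal U$ and apply Jensen's inequality. Since $\psi\le R_0\le\theta d$,
$$\Phi(L,q'/\lambda)\le L(u)+\theta d\,\big(1+10\log T+2U^2/\lambda\big).$$
Take $\lambda=U/\rho$ and combine with the lower bound:
$$-L(u)\le\frac{Cn_B}{\eta\ell}+\theta d\,(\ell+3\rho U-\rho^2).\tag{6}$$

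*Summation.* The noise in each $\tilde G$ is fresh and centered, and $u$ is fixed. Hence $\mathbb E\sum_t\langle g_t,v_u\rangle=\mathbb EL(u)$. Now add Lemma 3(c) over the rounds, and apply Lemma 5 and (6).

Each block is charged $C/(\eta\ell)$. For a block that exits, the term $-1/(128\eta)$ cancels this charge. By Lemma 4(a), at most $d\ell+1$ blocks do not exit, and their charges total at most $\theta d$. The expectation in the statement is therefore at most
$$(\ell+1)\mathbb EJ-\mathbb ED+\theta d\,\big(\ell+1+C\ell^7\,\mathbb EU\big)-\ell^{14}\theta d\,\Pr[\text{complete}].$$
Since $\kappa=\ell^{10}\theta d$, Lemma 4(c) gives $C\ell^7\theta d\,\mathbb EU\le3C\ell^7\theta d+\mathbb E[D+J+1]$. The terms in $D$ cancel. By Lemma 4(b), $J\le\ell^{12}\theta d$, so the remaining positive terms total at most $\ell^{14}\theta d$. ∎

**Theorem 2 (PAID Regret).** On every convex body, the regret of PAID is $O(\ell^{15}R_0+\ell^{21}d^{3/2}/\epsilon)$. That is, it is
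$$\tilde O\big(\mathcal R^*(T)+d^{3/2}/\epsilon\big)\ \text{ for Lipschitz costs},\qquad\tilde O\big(\sqrt{dT}+d^{3/2}/\epsilon\big)\ \text{ for bounded costs}.$$

*Proof.* An epoch that is not complete is either the last one or ends with $\operatorname{tr}Q>T^{12}$. By Lemma 4(d), the expected number of such epochs is at most 2. Summing Lemma 6 bounds the regret against $x^*$ by
$$\frac\eta2\,\mathbb E\sum_{t=1}^T|g_t|^2+2\ell^{14}\theta d+3.$$
The last term accounts for replacing $x^*$ by $u$ and for modifying the noise.

For bounded costs, $|g_t|\le6$ and $\eta\le\sqrt{d/T}$, so the first term is at most $18R_0$. For Lipschitz costs, $g_t=Pg$ for some $g\in\mathcal G$. Lemma 2 gives $|g_t|^2\le4\theta R_0/T$, so the first term is at most $2\ell R_0$. Finally, $\theta d=4\ell^7d^{3/2}/\epsilon+\ell R_0$. ∎

## 4 A Matching Lower Bound for Every Convex Body

In this section, $d_0$ is a sufficiently large absolute constant and $p=\lfloor d/8\rfloor$. We first locate a nearly Euclidean piece of $\mathcal C$.

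**Lemma 7.** Let $d\ge d_0$, and place the centroid of $\mathcal C$ at 0. There are a subspace $E$, a linear map $\pi:E\to\mathbb R^{2p}$, and a number $\Lambda\le C\log^{a+2}d$ such that $\pi(\mathcal C\cap E)\supset4B$ and $|\pi x|\le\Lambda\|x\|$ on $E$.

*Proof.* Make the uniform law on $\mathcal C$ isotropic. By (F4) and (F5), there is a subspace $E$ of dimension $\lceil d/2\rceil$ on which $|x|\le C\sqrt d\log^2d\cdot\|x\|$.

Let $S=\mathcal C\cap(-\mathcal C)\cap E$. Its polar in $E$ has width at most $2\mathbb E\|Z\|_{\mathcal C}\le C\log^ad$. By (F5), this polar has a $2p$-dimensional section of radius at most $C\log^ad/\sqrt d$. By duality, the orthogonal projection of $S$ onto that subspace contains a ball of radius $\sqrt d/(C\log^ad)$. Rescale this projection to obtain $\pi$. ∎

**The hard costs.** Let $J=\lceil10\log_2(1+256d^3)\rceil$. We use $K$ phases of $n$ rounds each, where
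$$n=\min\{T,\lfloor p/(20\epsilon)\rfloor\},\qquad K=\min\{\lfloor T/n\rfloor,\lfloor p/J\rfloor\},\qquad b=\frac1{16\sqrt K}.$$
Split the first $JK$ coordinates of $\mathbb R^p$ into $K$ groups of size $J$. Write $y^{(k)}$ for the $k$-th group of $y$, and $y^{(\le k)}$ for the first $k$ groups.

Let $u\in\mathbb R^p$ have independent uniform entries $\pm1/\sqrt{JK}$ on these coordinates, and zeros elsewhere. Independently, let $A$ be a $p\times p$ matrix of independent $\mathcal N(0,1/p)$ entries, conditioned on $\|A\|_{\rm op}\le3$. This event has probability at least $1/2$. For $(y,z)\in\mathbb R^p\times\mathbb R^p$, define the 5-Lipschitz convex function
$$c_k(y,z)=|z-Ay|+|(y-u)^{(\le k)}|.$$
Every cost in phase $k$ is
$$f^k(x)=\inf_{x'\in E}\Big\{\frac{c_k(\pi x')}{5\Lambda}+\|x-x'\|\Big\},$$
and all later costs are zero.

Each $f^k$ is convex, nonnegative and 1-Lipschitz. Since $|(u,Au)|\le4$, all of them vanish at a common point of $\mathcal C\cap E$. So they are Lipschitz costs, and the regret equals the expected total cost.

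Given an output $x$, let $x_E$ be a nearest point of $E$ in the norm $\|\cdot\|$, and write $\pi x_E=(y,z)$. Then $|y|\le2\Lambda\le d$. Since $\|x_E-x'\|\le2\|x-x'\|$ for all $x'\in E$,
$$c_k(y,z)\le10\Lambda\,f^k(x).\tag{7}$$

Fix $i\le n$, and let $(y_k,z_k)$ be obtained in this way from the $i$-th output of phase $k$. Let $S_k=\operatorname{span}(y_1,\dots,y_k)$. Call phase $k$ *accurate* if $c_k(y_k,z_k)\le b/5$, and *novel* if $\operatorname{dist}(y_k,S_{k-1})>b$.

The next lemma uses only the fact that the algorithm cannot see the future.

**Lemma 8.** The expected number of phases that are accurate but not novel is at most $0.6K$.

*Proof.* Define the quadratic forms $Q_k(y)=|y|^2/d^2+|y^{(\le k)}|^2/b^2$. Consider the map $y\mapsto y^{(k)}/b$ on $S_{k-1}$, with the norm $\sqrt{Q_{k-1}}$ on its domain. Let $W_k\subset\mathbb R^J$ be spanned by its left singular vectors with singular value above 1. Put $r_k=\dim W_k$.

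On $S_{k-1}$, passing from $d^2Q_{k-1}$ to $d^2Q_k$ multiplies the determinant by at least $2^{r_k}$. Passing from $S_{k-1}$ to $S_k$ cannot decrease the determinant, because $d^2Q_k\succeq I$. Hence
$$\textstyle\sum_kr_k\le K\log_2(1+d^2/b^2)\le KJ/10.\tag{8}$$

If phase $k$ is accurate and not novel, projecting $y_k$ onto $S_{k-1}$ gives a vector $y\in S_{k-1}$ with $|y|\le d$ and $|(y-u)^{(\le k)}|\le2b$.

Condition on everything before phase $k$. This fixes $S_{k-1}$ and $W_k$, while $u^{(k)}$ remains uniform. Choose $y_0\in S_{k-1}$ with $|y_0|\le d$ and $|(y_0-u)^{(\le k-1)}|\le2b$. If there is none, the event is impossible. Any $y$ as above has $Q_{k-1}(y-y_0)\le20$. So the event forces $u^{(k)}$ to lie within $(2+\sqrt{20})b\le7b$ of the affine space $y_0^{(k)}+W_k$.

If both $u^{(k)}$ and $-u^{(k)}$ have this property, then $u^{(k)}$ is within $7b$ of $W_k$. Since $|u^{(k)}|=16b$, at least half of its squared length then lies in $W_k$. The expected fraction in $W_k$ is $r_k/J$, so this has probability at most $2r_k/J$. By symmetry, the event has conditional probability at most $1/2+r_k/J$. Sum over $k$ and use (8). ∎

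Privacy limits the remaining accurate phases.

**Lemma 9.** For an $\epsilon$-differentially private algorithm, the expected number of phases that are accurate and novel is at most $0.2K$.

*Proof.* First run the algorithm on zero costs, so that its outputs are independent of $A$. Fix these outputs and drop the conditioning on $\|A\|_{\rm op}$.

In a novel phase, given the restriction of $A$ to $S_{k-1}$, the vector $Ay_k$ is Gaussian with covariance at least $(b^2/p)I$. The unit ball of $\mathbb R^p$ has volume at most $(2\pi e/p)^{p/2}$. Hence the conditional probability that $|z_k-Ay_k|\le b/5$ is at most $(\sqrt e/5)^p\le e^{-p}$.

The corresponding events for earlier phases are determined by that restriction of $A$. So the probability that $K/10$ or more phases are accurate and novel is at most $2^Ke^{-pK/10}$. Restoring the conditioning at most doubles it.

The actual sequence differs from the zero sequence in at most $nK$ costs. For each fixed $(A,u)$, privacy increases the probability by a factor of at most $e^{\epsilon nK}\le e^{pK/20}$. The result is at most $2^{K+1}e^{-pK/20}\le1/20$, which proves the lemma. ∎

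**Theorem 3 (Lower Bound).** For every convex body in $\mathbb R^d$,
$$\mathcal R^*_\epsilon(T)\ge\frac{\min\{T,\ \sqrt{dT/\epsilon},\ d^{3/2}/\epsilon\}}{C\log^{a+3}(2d)}.$$

*Proof.* Let $d\ge d_0$. By Lemmas 8 and 9, for each $i\le n$ at least $K/5$ phases are inaccurate in expectation. Sum over $i$ and use (7). The regret, averaged over $(A,u)$, is at least
$$n\cdot\frac K5\cdot\frac b{50\Lambda}=\frac{n\sqrt K}{4000\Lambda}.$$
Some fixed $(A,u)$ achieves this. Substituting $n$ and $K$ gives the claim.

For $d<d_0$, let $h$ be an affine function mapping $\mathcal C$ onto $[0,1]$. Use the cost $h$ for the first $n=\min\{T,\lfloor1/\epsilon\rfloor\}$ rounds in one sequence and $1-h$ in another, followed by zeros. The two output laws are within a factor $e$ of each other, so the two regrets sum to at least $n/e$. ∎

**Corollary 1.** Let $T\ge d^2/\epsilon$. For every convex body in $\mathbb R^d$,
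$$\mathcal R^*_\epsilon(T)=\tilde\Theta\big(\mathcal R^*(T)+d^{3/2}/\epsilon\big).$$
For bounded costs, the private minimax regret in the worst case over bodies is $\tilde\Theta(\sqrt{dT}+d^{3/2}/\epsilon)$.

*Proof.* Combine Theorems 1–3 with $\mathcal R^*_\epsilon\ge\mathcal R^*$. For the second claim, take the cube $[-1,1]^d$ and cycle through its coordinates, using the costs $(1\pm x_i)/2$ with random signs. Every algorithm then has expected regret $\Omega(\sqrt{dT})$. ∎

## 5 Discussion

### 5.1 Examples

Substituting the standard non-private rates gives the following values for $T\ge d^2/\epsilon$.

| Decision set | Lipschitz norm | Private minimax regret |
|---|---|---|
| Simplex | $\ell_1$ | $\tilde\Theta(\sqrt T+d^{3/2}/\epsilon)$ |
| Euclidean ball | $\ell_2$ | $\tilde\Theta(\sqrt T+d^{3/2}/\epsilon)$ |
| Cube | $\ell_\infty$ | $\tilde\Theta(\sqrt{dT}+d^{3/2}/\epsilon)$ |
| $n\times n$ density matrices | trace norm | $\tilde\Theta(\sqrt T+n^3/\epsilon)$ |

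For linear costs on the simplex, the price of privacy is only polylogarithmic in $d$ [3]. Theorem 3 shows that no decision set has this property for general convex costs under pure privacy.

### 5.2 Offline Learning and Very Small $\delta$

Offline, the exponential mechanism minimizes a sum of bounded convex costs with total excess cost $\tilde O(d/\epsilon)$ on any convex body (see [7]). Releasing decisions online thus costs an extra factor of $\sqrt d$ in every geometry, even when the costs are fixed in advance.

The paper [17] suggests taking $\delta$ exponentially small in $T$. For $d\ge d_0$, our lower bound holds whenever $\delta\le\epsilon e^{-d^2}/20$. Indeed, $\delta$ adds at most $e^{\epsilon nK}\delta/\epsilon\le1/20$ to the probability in Lemma 9, whose conclusion is unchanged. This includes $\delta=e^{-T}$ for $T\ge2d^2/\epsilon$.

## 6 Conclusions

Up to logarithmic factors, pure differential privacy adds $d^{3/2}/\epsilon$ to the regret of online convex programming, whatever the decision set.

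Three questions remain open. For $d/\epsilon<T<d^2/\epsilon$ our bounds do not match, and we do not know whether $\tilde O(\sqrt{dT/\epsilon})$ is attainable in every geometry. We do not determine the optimal regret when $\delta$ is inverse polynomial. Finally, our logarithmic factors are large, and we make no claim about running time.
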